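# Cancelling the Side Effects of Sparse Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention chosen from a regression model can fail because the covariates it changes go on to change others. We ask how many covariates per individual must be controlled for the predicted gain to come true when these downstream mechanisms are unknown. A fixed set of controls must cut every route from the shifted covariate to the other causes of the outcome. Randomized controls can instead make the side effects cancel across the population. For linear systems on a known undirected network, with feedback allowed, we determine exactly how many controls are needed. The answer is a rooted form of treewidth, and an attempt with fewer can be arbitrarily harmful. We also consider a completely unknown DAG in which each covariate has total outgoing influence at most $\rho$. There, $k$ covariates per individual guarantee an improvement in every dimension exactly when $\rho$ is at most the smallest positive $k$-fold root of a power series $1+\sum a_\ell z^\ell$ with $|a_\ell|\le1$. This threshold is $1-\Theta(1/k)$, while for fixed controls it is $1/2$ for every $k$.

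## 1 Introduction

Mueller, Reshef, Du and Jaakkola (2017) choose interventions by learning the relationship $Y=f^*(X)+\varepsilon$ and optimizing a sparse transformation of the covariates. Their objective presumes that untouched covariates keep their values. In their §7 they drop this presumption and let the intervention act as a *do*-operation. Their Theorem 3 shows that the predicted and realized gains still agree if every parent of $Y$ is either intervened upon or not downstream of the intervention. They also mention that external controls may suppress off-target effects.

We ask how many such controls are needed. Blocking every route by which a side effect could reach $Y$ is sufficient, but can be very wasteful. Suppose a regulator $X_s$ acts on $m$ targets that do not interact. Raising it by one unit changes $Y$ by $b_s+a_1+\dots+a_m$, where the direct effect $b_s$ is known and the side effects $a_j$ are not. Split the population into $2m-1$ equal groups. In group $j\le m$, raise $X_s$ and hold target $j$ fixed. In the other $m-1$ groups, *lower* $X_s$ and hold nothing. With $a=\sum_j a_j$, the average gain is

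$$\frac{1}{2m-1}\Big[\sum_{j=1}^m(b_s+a-a_j)-(m-1)(b_s+a)\Big]=\frac{b_s}{2m-1}.$$

This is exactly the gain predicted for the average shift. One control per individual has removed all $m$ side effects, and none of them was measured.

Our contributions are: (1) the exact number of controls needed for such cancellation on any network, (2) an algebraic characterization of treewidth, from which this number is derived, (3) asymptotically matching bounds on the gain lost by using few controls, and (4) the exact threshold for guaranteed improvement when the DAG is unknown and only the strength of its edges is bounded.

## 2 Related Work

Maathuis et al. (2009) and Nandy et al. (2017) estimate the possible effects of an intervention across a Markov equivalence class. Karimi et al. (2020) show that an individual's recourse cannot in general be guaranteed without the structural equations. Li et al. (2026) fit mechanisms for each candidate DAG and search for one action that succeeds under all of them, noting that none may exist. These works assess one action at a time. In our model, such guarantees are subject to the limits for fixed controls in Theorems 1 and 5, which randomized policies exceed. Hyttinen et al. (2012) learn linear cyclic models with confounding from experiments, whereas we observe no experimental outcomes.

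The identity behind the algorithm in §4 is known. It is a form of the local inverse formula for chordal sparsity patterns (Johnson and Lundquist, 1998; Strang and MacNamara, 2016) and is related to the chordal sieve of Dohmen (2002). Sampling from a signed combination is familiar from quantum error cancellation (Temme et al., 2017). We add the use of these ideas as an intervention policy, and a converse that covers all policies. The converse uses the brambles of Seymour and Thomas (1993). Our Lemma 4 is a relative version of their duality theorem, in the spirit of Amini et al. (2009). Its proof adapts that of Bellenbaum and Diestel (2002), using partial decompositions as in Mazoit (2013). We do not know of an earlier statement of Theorem 2.

For unknown networks we use symmetrization and polynomial duality, as in Minsky and Papert (1969) and Linial and Nisan (1990). Cortez et al. (2022) use a related polynomial extrapolation to estimate effects under unknown interference between individuals. The constants in our threshold were studied by Beaucoup et al. (1998). The double-root case arose in work on Bernoulli convolutions (Solomyak, 1995).

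## 3 Methods

### 3.1 Policies

Let $V=\{1,\dots,d\}$. Until §7 we assume (A1):

$$X=BX+U,\qquad Y=b^\top X+\varepsilon,$$

where $\varepsilon$ has mean zero and is independent of $U$. The matrix $B$ has zero diagonal, and every principal submatrix of $\mathbf I-B$ is invertible, which is automatic for a DAG. The parents of $Y$ form the set $P=\{j:b_j\ne0\}$, assumed nonempty.

An *action* consists of a set $\mathcal I\subseteq V$ and a vector $\delta\in\mathbb R^d$ supported in $\mathcal I$. It turns an individual with covariates $x$ and noise $u$ into $\widetilde x$, where

$$\widetilde x_j=x_j+\delta_j\quad(j\in\mathcal I),\qquad \widetilde x_j=(B\widetilde x)_j+u_j\quad(j\notin\mathcal I).$$

A covariate $j\in\mathcal I$ with $\delta_j=0$ is a *control*. A *policy with budget $k$* draws an action with $|\mathcal I|\le k$, possibly at random and depending on $x$, with $\mathbb E\|\delta\|<\infty$. It is *global* if the draw ignores $x$. This class includes the shift, covariate-fixing and personalized interventions of Mueller et al. The *intended shift* and *realized gain* of a policy are

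$$\Delta=\mathbb E[\delta],\qquad G_B=\mathbb E\big[b^\top(\widetilde X-X)\big].$$

A model that ignores side effects predicts the gain $b^\top\Delta$.

The law of $(X,Y)$ is fixed and known to the analyst, as is $b$. We allow the coordinates of $U$ to be dependent, so every $B$ is compatible with this law through $U=(\mathbf I-B)X$. The gain of a global policy does not depend on the law of $U$. Our negative results therefore also hold with independent noise for global policies chosen without reference to the law of $X$.

### 3.2 What Is Known About the Mechanisms

We consider two kinds of prior knowledge.

**(A2) Known network.** An undirected graph $H$ on $V$ is given, and $B_{ij}=0$ unless $ij$ is an edge. Let $\mathcal M(H)$ be the set of such matrices satisfying (A1). A policy is *exact* if $G_B=b^\top\Delta$ for all $B\in\mathcal M(H)$.

**(A3) Bounded influence.** The matrix $B$ is acyclic and $\sum_j|B_{js}|\le\rho$ for every $s$. Let $\mathcal A_d(\rho)$ be the set of such matrices.

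Under (A2), a *route* of $s$ is a connected vertex set of $H-s$ that contains a neighbour of $s$ and a member of $P$ (possibly the same vertex). Two sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of pairwise touching connected sets. The *order* of a family is the least size of a set that meets all its members. Define

$$m_s=\text{the order of the family of all routes of }s,\qquad \beta_s=\text{the largest order of a bramble of routes of }s.$$

Thus $m_s$ is the size of a minimum vertex cut, and $\beta_s\le m_s$. In the example of §1, $m_s=m$ and $\beta_s=1$.

## 4 Algorithms

The example extends to any network by way of a tree decomposition. We write $\mathrm{tw}(H)$ for the treewidth.

> **Cancellation Algorithm:** enacts a shift $\Delta\neq0$ with budget $\mathrm{tw}(H)+1$.
>
> 1. Find a minimum-width tree decomposition of $H$ with bags $V_t$. For each tree edge $e=tt'$, put $V_e=V_t\cap V_{t'}$.
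> 2. List the nodes and edges whose sets meet the support of $\Delta$. Let $N$ be the length of the list.
> 3. For each individual, draw an entry of the list uniformly, and let $\mathcal I$ be its set.
> 4. Apply $\delta_{\mathcal I}=N\Delta_{\mathcal I}$ if the entry is a node, and $\delta_{\mathcal I}=-N\Delta_{\mathcal I}$ if it is an edge.

Individuals need not be measured, because the operation $do(X_{\mathcal I}=\mathbb E X_{\mathcal I}+\delta_{\mathcal I})$ has the same mean effect. The policy is exact for every $b$ simultaneously. Hence, if $b$ is learned by Bayesian regression, the posterior quantile that Mueller et al. optimize is also the posterior quantile of the realized gain.

## 5 Theoretical Results

All proofs are in the Supplementary Material.

### 5.1 Known Network

**Theorem 1.** *Assume (A1) and (A2).*

*(a) An exact policy with budget $k$ and intended shift $\Delta$ exists if and only if $k\ge1+\beta_s$ for every $s$ with $\Delta_s\ne0$. It can be taken to be global, to use finitely many actions, and to depend on $b$ only through $P$.*

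*(b) A policy that is not exact has $\inf_{B\in\mathcal M(H)}G_B=-\infty$. This remains true under any positive upper bound on the spectral radius of $|B|$.*

*(c) If $\mathcal I$ is nonrandom, or if $\delta_s$ never changes sign, then an exact policy with $\Delta_s\ne0$ needs $k\ge1+m_s$.*

*(d) The Cancellation Algorithm is exact, so $\beta_s\le\mathrm{tw}(H)$. Equality holds if $P=V$ and $s$ is adjacent to every other vertex.*

By (a) and (b), some policy improves the outcome under every $B\in\mathcal M(H)$ if and only if

$$k\ \ge\ 1+\min_{s\in P}\beta_s .$$

By (d), finding the least budget for a given shift is NP-hard, since computing treewidth is (Arnborg et al., 1987). Part (a) rests on the following result, in which a vertex set is identified with its indicator vector.

**Theorem 2.** *Let $\mathcal F$ be a family of nonempty connected vertex sets of a graph $\Gamma$, closed under taking connected supersets. The least degree of a real polynomial that vanishes on $\mathcal F$ but not at $\varnothing$ equals the largest order of a bramble contained in $\mathcal F$. If $\mathcal F$ consists of all nonempty connected sets, this degree is $\mathrm{tw}(\Gamma)+1$.*

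Cancellation has a price, since individuals receive larger shifts than the population does on average. Let $\Lambda_s(c)$ be the infimum of those $\Lambda$ for which some exact policy with budget $c+1$ has $\Delta=e_s$ and $|\delta_s|\le\Lambda$. When individual shifts are capped, $1/\Lambda_s(c)$ is the fraction of the ideal gain from shifting $s$ that can be guaranteed.

**Theorem 3.** *Assume (A1), (A2) and $m_s\ge1$. Put $h=\beta_s(1+\lfloor\log_2m_s\rfloor)$. Then*

$$\Lambda_s(c)\ge\frac{2m_s}{c}-1\quad(c\ge1),\qquad \Lambda_s(c)\le2\Big\lceil\frac{m_s}{c-2h}\Big\rceil-1\quad(c>2h).$$

The guaranteed fraction is therefore $(1+o(1))\,c/(2m_s)$ when $h\ll c\ll m_s$. The bramble order decides whether cancellation is possible, and the cut decides its price.

Exact policies are in particular exact for DAGs. The general lower bound in Theorem 1(a) uses feedback, but feedback is unnecessary in the following case.

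**Theorem 4.** *Assume (A1) and (A2), with $H$ chordal and $P=V$. Then $1+\beta_s$ is the size of the largest clique containing $s$. Every policy with $\Delta_s\ne0$ and a smaller budget has $\inf G_B=-\infty$ over the acyclic matrices in $\mathcal M(H)$.*

### 5.2 Unknown Network

Under (A3) we ask only for an improvement. The gain that can be guaranteed is

$$v_{d,k}(\rho)=\inf_{\|b\|_\infty=1}\ \sup_{\text{policies}}\ \inf_{B\in\mathcal A_d(\rho)}G_B,$$

where policies have budget $k$ and $\|\delta\|_\infty\le1$. Doing nothing shows that $v_{d,k}\ge0$.

Let $r(k)$ be the infimum of the points of $(0,1)$ that are roots of multiplicity at least $k$ of some series $1+\sum_{\ell\ge1}a_\ell z^\ell$ with all $a_\ell\in[-1,1]$. Set $r(0)=0$.

**Theorem 5.** *Assume (A1) and (A3), and fix $k\ge1$ and $\rho>0$.*

*(a) If $\rho\le r(k)$, then $v_{d,k}(\rho)>0$ for every $d$. If $\rho>r(k)$, then $v_{d,k}(\rho)=0$ for all large $d$.*

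*(b) If $r(j)<\rho<r(j+1)$ with $0\le j<k$, then $v_{d,k}(\rho)=\Theta(d^{-j})$ as $d\to\infty$.*

*(c) If $\mathcal I$ must be nonrandom, then (a) holds with $1/2$ in place of $r(k)$, whatever the budget.*

The first values are $r(1)=1/2$, $r(2)\approx0.649$ and $r(3)\approx0.728$ (Beaucoup et al., 1998). For completeness, Lemma 5 proves bounds that give $1-r(k)=\Theta(1/k)$. Every $\rho<1$ can therefore be handled with a budget of order $1/(1-\rho)$, however many covariates and parents of $Y$ there are.

## 6 Examples

**No structural knowledge.** If $H$ is complete, then $\beta_s=|P\setminus\{s\}|$. Guaranteed improvement is then possible exactly when $|P|\le k$. This is a regime that Mueller et al. single out as favourable. Under (A2), neither personalization nor randomization extends it.

**A regulator of dense modules.** Take $m$ disjoint cliques of size $m+1$, join a new vertex $s$ to one vertex of each, and let $P=V$. Every $m_j$ equals the degree of $j$, so any guaranteed improvement with a fixed $\mathcal I$ needs budget at least $m+1$. Since $\beta_s=1$, a randomized policy needs budget 2.

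**One control in an unknown DAG.** Let $d\ge5$, let $s$ maximize $|b_s|$, and form $2d-6$ equal groups. In $d-1$ groups, shift $X_s$ by $\mathrm{sign}(b_s)$ and hold one other covariate, a different one in each group. In the remaining groups, shift $X_s$ the opposite way and hold nothing. Taking $q(\ell)=4-\ell$ in the proof of Theorem 5 gives

$$G_B\ge\frac{|b_s|}{2d-6}\Big(4-3\rho-2\rho^2-\rho^3-\frac{\rho^5}{(1-\rho)^2}\Big),$$

which is positive for $\rho\le0.649$.

## 7 Misspecified Mechanisms

The same policies cancel side effects to first order when the system is nonlinear, even if its local behaviour differs between individuals.

**Theorem 6.** *Suppose $X=g(X,U)$, where $g_j$ depends on $X$ only through the neighbours of $j$ in $H$. Suppose $f^*$ depends only on the covariates in $P$, and that $g$ and $f^*$ are twice continuously differentiable in $x$. Fix an individual $(x,u)$ with $\partial_xg(x,u)\in\mathcal M(H)$. Apply the policy of Theorem 1(a) with $\delta$ multiplied by $\gamma$, and let $\widetilde x$ be the resulting solution near $x$. Then, averaging over the policy's random draw,*

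$$\mathbb E f^*(\widetilde x)=f^*(x+\gamma\Delta)+O(\gamma^2)\qquad(\gamma\to0).$$

An uncancelled side effect is typically of order $\gamma$, the same order as the gain.

## 8 Discussion

A population can be shifted as intended without blocking, or learning, the side effects in any one individual. The guarantee concerns the population mean. By Theorem 1(c), using fewer controls than the cut requires moving some individuals in the opposite direction, which is more acceptable for cell cultures than for patients. Theorems 3 and 5(b) quantify the accompanying loss of gain.

Two questions remain open. The first is the exact budget for acyclic mechanisms on a general network, which can be below $1+\beta_s$. For example, let $H-s=K_{n,n}$, and let its left side be both the neighbourhood of $s$ and $P\setminus\{s\}$. Then $\beta_s=n$. However, every path between left vertices has one more left vertex than right vertices, so Lemma 1 gives budget 2 for DAGs. The second question is how far the budget falls when the noise is independent and the analyst exploits the law of $X$.

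---

# Supplementary Material

## S1 Proofs

### Notation and Definitions

Connected sets are nonempty. $|B|$ is the entrywise absolute value of $B$. A *cover* of a family is a set that meets all its members.

A *tree decomposition* of a graph assigns vertex sets $V_t$, called bags, to the nodes of a tree. Every vertex and every edge lies in some bag, and the nodes whose bags contain a given vertex form a subtree. The treewidth is the least possible size of the largest bag, minus one. Taking the union of the subtrees of the vertices in a connected set gives:

**(T)** For connected $C$, the nodes $t$ with $V_t\cap C\ne\varnothing$ and the edges $e$ with $V_e\cap C\neq\varnothing$ form a subtree.

We use three classical results:

- **Menger's theorem.** The largest number of disjoint paths between two vertex sets equals the least size of a set meeting all such paths. One-vertex paths are allowed.
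- **Seymour and Thomas (1993).** The largest order of a bramble in $\Gamma$ is $\mathrm{tw}(\Gamma)+1$.
- **Clique trees.** A chordal graph has a tree decomposition whose bags are cliques.

For a policy, and for sets $J,C\subseteq V\setminus\{s\}$, define

$$w_s(J)=\mathbb E\big[\delta_s\mathbf 1\{\mathcal I=J\cup\{s\}\}\big],\qquad p_s(C)=\mathbb E\big[\delta_s\mathbf 1\{\mathcal I\cap C=\varnothing\}\big].$$

Then $p_s(\varnothing)=\Delta_s$ and

$$p_s(C)=\sum_{|J|\le k-1}w_s(J)\,\mathbf 1\{J\cap C=\varnothing\}.\tag{1}$$

Since $\mathbf 1\{J\cap C=\varnothing\}=\prod_{j\in J}(1-\mathbf 1\{j\in C\})$, the functions of the form (1) are exactly the polynomials of degree at most $k-1$.

Any choice of weights is realized by a global policy with budget $k$. If they all vanish, do nothing. Otherwise put $\Lambda=\sum_{s,J}|w_s(J)|$, draw $(s,J)$ with probability $|w_s(J)|/\Lambda$, and use

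$$\mathcal I=J\cup\{s\},\qquad \delta=\Lambda\,\mathrm{sign}(w_s(J))\,e_s.\tag{2}$$

**Lemma 1.** *$G_B$ is a rational function of $B$ whose denominator is a product of principal minors of $\mathbf I-B$. If $|B|$ has spectral radius below one, then*

$$G_B=b^\top\Delta+\sum_s\sum_{\ell\ge1}\ \sum_{v_1,\dots,v_\ell\ne s}B_{v_1s}B_{v_2v_1}\cdots B_{v_\ell v_{\ell-1}}\,b_{v_\ell}\,p_s(\{v_1,\dots,v_\ell\}).\tag{3}$$

*Proof.* With $F=V\setminus\mathcal I$, the structural equations give $(\widetilde x-x)_F=(\mathbf I-B_{FF})^{-1}B_{F\mathcal I}\,\delta_{\mathcal I}$. The law of $(\mathcal I,\delta)$ does not depend on $B$, so the first claim follows. Expanding the inverse gives an absolutely convergent sum over walks that start at some $s\in\mathcal I$ and then avoid $\mathcal I$. Taking expectations gives (3). ∎

**Lemma 2.** *A policy is exact if each $p_s$ vanishes on all routes of $s$. Otherwise $G_B$ is unbounded below on $\mathcal M(H)$, even under any positive upper bound on the spectral radius of $|B|$.*

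*Proof.* In every nonzero term of the sum in (3), the set $\{v_1,\dots,v_\ell\}$ is a route of $s$. If each $p_s$ vanishes on routes, then $G_B=b^\top\Delta$ near $B=0$. By rationality this holds on all of $\mathcal M(H)$.

Now let $p_s(C)\ne0$ for a route $C$. Choose a walk $u_1,\dots,u_n$ with vertex set $C$ that starts at a neighbour of $s$ and ends in $P$. Let $A$ be a small matrix supported on the edges of $H-s$, and put $B=A+\xi e_{u_1}e_s^\top$. Row $s$ of $B$ is zero. Hence $|B|$ and $|A|$ have the same spectral radius for all $\xi\in\mathbb R$, and (3) reads

$$G_B=G_A+\xi\,\phi(A).$$

Here $\phi$ is a convergent power series in the entries of $A$, with one term for each walk from $u_1$ in $H-s$.

The monomial of a walk records how often each directed edge is used. Given the starting vertex, it determines the vertex set of the walk and, by counting in- and out-degrees, its last vertex. The monomial of our chosen walk therefore has as coefficient a positive integer multiple of $b_{u_n}p_s(C)\ne0$. So $\phi(A)\ne0$ for some arbitrarily small $A$. Let $|\xi|\to\infty$ with the appropriate sign. ∎

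**Lemma 3.** *Let $\mathsf T_0$ be a nonempty subtree of a tree decomposition, and put*

$$p(C)=\sum_{\text{nodes }t\text{ of }\mathsf T_0}\mathbf 1\{V_t\cap C=\varnothing\}-\sum_{\text{edges }e\text{ of }\mathsf T_0}\mathbf 1\{V_e\cap C=\varnothing\}.$$

*Then $p(\varnothing)=1$, and $p(C)=0$ for every connected $C$ that meets a bag of $\mathsf T_0$.*

*Proof.* A nonempty tree has one more node than it has edges. Apply this to $\mathsf T_0$, and to its intersection with the subtree given by (T). ∎

### Proof of Theorem 2

Let $\beta$ be the largest order of a bramble contained in $\mathcal F$. The last sentence of the theorem follows from the first assertion and the Seymour–Thomas theorem.

**Lower bound.** Let $\mathcal B\subseteq\mathcal F$ be a bramble of order $\beta$, and suppose that

$$p(C)=\sum_{|J|<\beta}w(J)\mathbf 1\{J\cap C=\varnothing\}$$

vanishes on $\mathcal F$. We show that $p(\varnothing)=0$.

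Each $J$ with $|J|<\beta$ misses some member of $\mathcal B$. The members it misses touch one another, so they lie in a single component $D(J)$ of $\Gamma-J$. The sets $D(J)$ belong to $\mathcal F$ and touch pairwise. A connected set that avoids $J$ and touches $D(J)$ lies inside $D(J)$. Therefore

$$J\cap D(J')=\varnothing\iff D(J')\subseteq D(J).$$

Let $\mathcal D$ be the collection of the sets $D(J)$, and put $\alpha(D)=\sum_{J:\,D(J)=D}w(J)$. For each $D'\in\mathcal D$,

$$0=p(D')=\sum_{D\in\mathcal D:\ D\supseteq D'}\alpha(D).$$

Downward induction on $|D'|$ gives $\alpha\equiv0$. Hence $p(\varnothing)=\sum_D\alpha(D)=0$.

**Upper bound.** A *partial decomposition* is a tree decomposition in which some leaves are marked, at least one node is unmarked, and every unmarked bag has at most $\beta$ vertices. The unmarked nodes form a subtree. We call the union of their bags the *core*. Applying Lemma 3 to this subtree, for the decomposition in the next lemma, gives the required polynomial of degree at most $\beta$.

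**Lemma 4.** *$\Gamma$ has a partial decomposition whose core covers $\mathcal F$.*

*Proof.* For a bramble $\mathcal B\subseteq\mathcal F$, let $\mathcal F_{\mathcal B}$ consist of the members of $\mathcal F$ that touch every member of $\mathcal B$. This family is closed under connected supersets. We claim that, for every such $\mathcal B$, some partial decomposition of $\Gamma$ has a core covering $\mathcal F_{\mathcal B}$. The lemma is the case $\mathcal B=\varnothing$.

Suppose that $\mathcal B$ is a counterexample with the most members. Let $Z$ be a minimum cover of $\mathcal B$, so that $|Z|\le\beta$. For each component $C$ of $\Gamma-Z$, we construct a partial decomposition of $\Gamma[C\cup Z]$ with two properties:

- $Z$ is an unmarked bag;
- the core meets every member of $\mathcal F_{\mathcal B}$ contained in $C$.

Joining all these $Z$-nodes to one new node with bag $Z$ then gives a partial decomposition of $\Gamma$ whose core covers $\mathcal F_{\mathcal B}$, a contradiction.

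If $C\notin\mathcal F_{\mathcal B}$, no member of $\mathcal F_{\mathcal B}$ lies in $C$. The bag $Z$ together with a marked bag $C\cup Z$ suffices.

If $C\in\mathcal F_{\mathcal B}$, then $\mathcal B\cup\{C\}$ is a bramble, and it is larger than $\mathcal B$ because $Z$ misses $C$. So $\Gamma$ has a partial decomposition $(V_t)$ whose core $W$ meets every member of $\mathcal F_{\mathcal B}$ that touches $C$. As $\mathcal B$ is a counterexample, some $D\in\mathcal F_{\mathcal B}$ avoids $W$. By enlarging $D$, we may take it to be a component of $\Gamma-W$. It does not touch $C$.

Let $\overline D$ consist of $D$ and its neighbours. By (T), $D$ meets just one bag, which belongs to a marked leaf. The set $\overline D\setminus D$ lies both in that bag and in $W$, hence in the bag of the adjacent unmarked node $t_0$. We may therefore remove $D$ from its leaf and attach to $t_0$ a new marked leaf $t_1$ with bag $\overline D$.

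Every member of $\mathcal B$ is connected and meets both $Z$ and $\overline D$. Any set meeting all $Z$–$\overline D$ paths thus covers $\mathcal B$ and has at least $|Z|$ vertices. Menger's theorem gives disjoint paths $Q_z$ from $z$ to $\overline D$, one for each $z\in Z$. Each meets $Z$ only at its start and ends outside $C$, so it avoids $C$. Put

$$V_t'=(V_t\cap C)\cup\{z\in Z:\ Q_z\cap V_t\ne\varnothing\}.$$

These bags contain $V_t\cap(C\cup Z)$, and by (T) the nodes containing any given vertex form a subtree. They therefore form a tree decomposition of $\Gamma[C\cup Z]$. Since the paths are disjoint and avoid $C$, we have $|V'_t|\le|V_t|$. Also $V'_{t_1}=Z$, so we may unmark $t_1$. The new core contains $W\cap C$, and so it meets every member of $\mathcal F_{\mathcal B}$ inside $C$. ∎

### Proof of Theorem 1

By Lemma 2, a policy is exact if and only if each $p_s$ vanishes on the routes of $s$. The same lemma gives (b).

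(a) The routes of $s$ are closed under connected supersets in $H-s$. For an exact policy, $p_s$ vanishes on them, has degree at most $k-1$, and equals $\Delta_s$ at $\varnothing$. If $\Delta_s\neq0$, Theorem 2 gives $k-1\ge\beta_s$. Conversely, for each $s$ with $\Delta_s\ne0$, scale the polynomial from Theorem 2 so that $p_s(\varnothing)=\Delta_s$. Set the other $p_s$ to zero, and use the policy (2).

(c) Every route $C$ satisfies $\mathbb E[\delta_s\mathbf 1\{\mathcal I\cap C=\varnothing\}]=0$. If $\mathcal I$ is nonrandom and $\Delta_s\ne0$, then $\mathcal I$ contains $s$ and meets every route. If $\delta_s$ never changes sign, the same holds almost surely on the event $\delta_s\ne0$, which has positive probability.

(d) For the Cancellation Algorithm, $p_s$ is $\Delta_s$ times the function in Lemma 3, where $\mathsf T_0$ consists of the nodes whose bags contain $s$. Every route contains a neighbour of $s$, and so meets one of these bags. The policy is therefore exact, and (a) gives $\beta_s\le\mathrm{tw}(H)$. In the stated special case every connected set of $H-s$ is a route, so $\beta_s=\mathrm{tw}(H-s)+1\ge\mathrm{tw}(H)$. ∎

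### Proof of Theorem 3

Write $m=m_s$, $\beta=\beta_s$ and $\Gamma=H-s$.

**Lower bound.** By Menger's theorem there are $m$ disjoint routes. An exact policy with $\Delta_s=1$ has $\sum_Jw_s(J)=1$. For each route $C$ it also has $\sum_Jw_s(J)\mathbf 1\{J\cap C\ne\varnothing\}=1$. Each $J$ meets at most $c$ of the disjoint routes, so summing over them gives $m\le c\sum_Jw_s(J)^+$. Hence

$$\mathbb E|\delta_s|\ge\sum_J|w_s(J)|=2\sum_Jw_s(J)^+-1\ge\frac{2m}c-1.$$

**Upper bound.** Fix a cover $Z$ of all routes with $|Z|=m$.

*Step 1: balanced separators.* We claim that for each nonempty $Z'\subseteq Z$ there is a set $S$ with $|S|\le\beta$ such that every component of $\Gamma-S$ contains at most half of $Z'$.

The routes containing more than half of $Z'$ form a bramble, which has a cover $S$ with $|S|\le\beta$. Suppose a component $D$ of $\Gamma-S$ contains more than half of $Z'$. Then $D$ is not a route, so it contains no route. Every route that meets $D$ therefore meets $S$. Thus $(Z\setminus D)\cup S$ covers all routes, and minimality of $Z$ gives $|Z\cap D|\le\beta$. In this case $Z'\cap D$ can be used in place of $S$.

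*Step 2: a shallow forest.* Process each component $R$ of $\Gamma$ that meets $Z$ as follows. Take $S$ from Step 1 for $Z'=Z\cap R$, and arrange the nonempty set $S\cap R$ in a descending chain. Recursively process the components of $\Gamma[R\setminus S]$ that meet $Z$, and hang the resulting trees below the chain.

The number of vertices of $Z$ at least halves at each level. We obtain a rooted forest containing $Z$ in which each vertex has at most $h$ ancestors, counting itself. Every route $C$ contains a vertex $v$ that is an ancestor of all forest vertices in $C$. Indeed, $C$ is connected and meets $Z$, so it stays inside one processed set until it first meets a chain. Let $v$ be its highest vertex on that chain.

*Step 3: the policy.* List $Z$ in depth-first order. Split the list into $n=\lceil m/(c-2h)\rceil$ nonempty consecutive blocks $Z_1,\dots,Z_n$, each of size at most $c-2h$. For $1\le j<n$, let $z_j$ be the last element of $Z_j$, and let $S_j$ be its set of ancestors. Put $S_0=S_n=\varnothing$ and $A_j=S_{j-1}\cup Z_j\cup S_j$, so that $|A_j|\le c$. Define

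$$p_s(C)=\sum_{j=1}^n\mathbf 1\{A_j\cap C=\varnothing\}-\sum_{j=1}^{n-1}\mathbf 1\{S_j\cap C=\varnothing\}.$$

Let $C$ be a route, with $v$ as in Step 2. The descendants of $v$ in $Z$ form an interval of the list that contains $C\cap Z\ne\varnothing$. The route meets $S_j$ exactly when $z_j$ lies in this interval. If no $z_j$ does, the interval lies within one block, and $C$ meets exactly one $A_j$. Otherwise $C$ meets a consecutive run $S_i,\dots,S_{i'}$, and the sets $A_j$ that it meets are exactly $A_i,\dots,A_{i'+1}$.

In both cases $p_s(C)=0$, while $p_s(\varnothing)=1$. The policy (2) is therefore exact, with $\Lambda\le2n-1$. ∎

### Proof of Theorem 4

Let $K$ be a largest clique containing $s$. The singletons in $K\setminus\{s\}$ form a bramble of routes, so $\beta_s\ge|K|-1$. For the reverse inequality, apply Lemma 3 to the bags of a clique tree that contain $s$. On subsets of $V\setminus\{s\}$ this gives a polynomial of degree at most $|K|-1$ that vanishes on all routes, and Theorem 2 applies.

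Now let $k<|K|$ and $\Delta_s\ne0$. Every $J$ in (1) omits some vertex of $K\setminus\{s\}$. Pairing the sets that differ only in that vertex gives

$$\sum_{C\subseteq K\setminus\{s\}}(-1)^{|C|}p_s(C)=0.$$

Since $p_s(\varnothing)\neq0$, there is a minimal nonempty set $C=\{v_1,\dots,v_n\}\subseteq K\setminus\{s\}$ with $p_s(C)\ne0$. Let $B$ be the path $s\to v_1\to\dots\to v_n$, with weight $\xi$ on the first edge and weight 1 on the others. By (3), $G_B$ is affine in $\xi$ with slope $b_{v_n}p_s(C)\ne0$. ∎

### Proof of Theorem 5

For a univariate polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. For $0<\rho<1$, put

$$M_\rho(q)=q(0)-\sum_{\ell\ge1}\rho^\ell|q(\ell)|.$$

Call $\rho$ a *$j$-root* if it is a root of multiplicity at least $j$ of a series as in §5.2.

**Lemma 5.** *Let $j\ge1$. A point $\rho\in(0,1)$ is a $j$-root if and only if $M_\rho(q)\le0$ for all $q$ of degree less than $j$. Moreover,*

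$$2^{-1/\lceil j/2\rceil}\le r(j)\le2^{-1/(2j)}.$$

*Proof.* Put $a_0=1$. Applying $q(z\,\frac{d}{dz})$ shows that $\sum_{\ell\ge0}a_\ell z^\ell$ vanishes to order $j$ at $\rho$ exactly when the functional $q\mapsto\sum_\ell a_\ell\rho^\ell q(\ell)$ is zero on polynomials of degree less than $j$. As the other coefficients range over $[-1,1]$, these functionals form a compact convex set. Their minimum value at $q$ is $M_\rho(q)$. The first claim follows by separating this set from zero.

For $0<a<1$, write

$$\Theta(z)=\Big(\frac{a-z}{1-az}\Big)^n=\sum_{\ell\ge0}\theta_\ell z^\ell.$$

Then $\theta_0=a^n$, and $\sum\theta_\ell^2=1$ because $|\Theta|=1$ on the unit circle. For $n=j$ and $a=2^{-1/(2j)}$, we get $|\theta_\ell|\le\theta_0$ for all $\ell$. The series $\Theta/\theta_0$ then shows that $a$ is a $j$-root.

Next take $n=\lceil j/2\rceil$ and $a=\sqrt\rho$. The function $1-a^n\Theta$ is a polynomial of degree less than $n$ divided by $(1-az)^n$. Its coefficients are therefore $a^\ell u(\ell)$ for a polynomial $u$ of degree less than $n$. Then $\deg u^2<j$ and

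$$M_\rho(u^2)=(1-\rho^n)^2-\rho^n(1-\rho^n),$$

which is positive when $\rho^n<1/2$. ∎

**Lower bounds on $v_{d,k}$.** Let $q\ne0$ have degree at most $j<k$, and choose $s$ with $|b_s|=1$. Take $p_s(C)=\mathrm{sign}(b_s)\,q(|C|)$, and set the other $p_i$ to zero. Expanding powers of $|C|=\sum_{i\ne s}(1-\mathbf 1\{i\notin C\})$ gives a representation (1) whose weights have total absolute value $\Lambda\le\|q\|(2d)^j$. Use the policy (2) with $\delta$ divided by $\Lambda$.

For $B\in\mathcal A_d(\rho)$, every walk of nonzero weight is a path. The paths of length $\ell$ from $s$ have total absolute weight at most $\rho^\ell$. So (3) gives

$$G_B\ \ge\ \frac1\Lambda\Big(q(0)-\sum_{\ell=1}^{d-1}\rho^\ell|q(\ell)|\Big).\tag{4}$$

If $\rho<r(j+1)$, Lemma 5 supplies a polynomial $q$ of degree at most $j$ with $M_\rho(q)>0$. Hence $v_{d,k}(\rho)=\Omega(d^{-j})$.

For the endpoint in (a), take $j=k-1$, normalize these polynomials to $\|q\|=1$, and let $\rho\uparrow r(k)<1$. A subsequential limit $q\ne0$ satisfies $M_{r(k)}(q)\ge0$. For every $\rho\le r(k)$, the bracket in (4) is then at least $\sum_{\ell\ge d}r(k)^\ell|q(\ell)|>0$.

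**Upper bounds on $v_{d,k}$.** Taking $B=0$ gives $v_{d,k}\le k$, which settles $j=0$. Now let $1\le j\le k$ and $\rho>r(j)$. Since $v_{d,k}$ is nonincreasing in $\rho$, we may assume $\rho<1$.

There is a $j$-root $\rho'<\rho$. So $M_\rho(q)<M_{\rho'}(q)\le0$ for every nonzero $q$ of degree less than $j$. Put $\Sigma_L(q)=\sum_{\ell=1}^L\rho^\ell|q(\ell)|$. By compactness of the unit sphere and uniform convergence on it, there are $L$ and $\eta>0$ such that

$$q(0)-\Sigma_L(q)\le-\eta\|q\|\qquad(\deg q<j).\tag{5}$$

Also $\Sigma_L(q)\le\kappa\|q\|$ whenever $\deg q<k$, where $\kappa=\sum_{\ell\ge1}\rho^\ell\ell^k$. None of these constants depends on $d$.

Let $d\ge2(L+k)$ and $b=(1,\dots,1)$. Fix any policy with budget $k$ and $\|\delta\|_\infty\le1$. Average $p_s(C)$ over the $\ell$-element subsets $C$ of $V\setminus\{s\}$, and sum over $s$. By (1), the result is

$$q(\ell)=\sum_{s,J}w_s(J)\prod_{i=1}^{|J|}\Big(1-\frac{\ell}{d-i}\Big).$$

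This is a polynomial of degree less than $k$, with $q(0)=b^\top\Delta$. As $\sum_{s,J}|w_s(J)|\le k$, its coefficient of $\ell^i$ is $O(d^{-i})$, uniformly over policies. Write $q=q_0+q_1$, where $q_0$ collects the terms of degree less than $j$. Then $q_1(0)=0$ and $\|q_1\|=O(d^{-j})$. If $j=k$, then $q_1=0$.

Build a DAG from a path $v_1\to\dots\to v_L$ and $d-L$ sources, each with one edge into $v_1$. Give the edges weights $\pm\rho$. Choose the signs successively so that every path of length $\ell$ from a source has a weight $\omega_\ell$ with $\omega_\ell\, q(\ell)=-\rho^\ell|q(\ell)|$. Each vertex has at most one outgoing edge, so every relabelling of this DAG lies in $\mathcal A_d(\rho)$.

Relabel the vertices uniformly at random. A path of length $\ell$ and weight $\omega$ then contributes $\omega\, q(\ell)/d$ to the expectation of (3). The paths from each source contribute $-\Sigma_L(q)/d$ in total. Those from each $v_i$ contribute at most $\Sigma_L(q)/d$. Using (5) and the triangle inequality for $\Sigma_L$, some relabelling satisfies

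$$G_B\le q(0)-\Big(1-\frac{2L}d\Big)\Sigma_L(q)\le\Big(-\eta+\frac{2L\kappa}d\Big)\|q_0\|+\kappa\|q_1\|.$$

For $d\ge2L\kappa/\eta$, the right side is at most $\kappa\|q_1\|$. This bound is $O(d^{-j})$, and it is zero when $j=k$. Parts (a) and (b) follow.

**Nonrandom $\mathcal I$.** For $\rho\le1/2$, take $q=1$ in (4), which uses only $\mathcal I=\{s\}$. For $\rho>1/2$, choose $L$ with $\sum_{\ell=1}^L\rho^\ell\ge1$, and let $d\ge k+L$ and $b=(1,\dots,1)$. Place a path on $L$ vertices outside $\mathcal I$, with all weights equal to $\rho$. Join each $s\in\mathcal I$ to its first vertex with weight $-\rho\,\mathrm{sign}(\Delta_s)$. Then

$$G_B=\sum_{s\in\mathcal I}\Big(\Delta_s-|\Delta_s|\sum_{\ell=1}^L\rho^\ell\Big)\le0.$$

This proves (c). ∎

### Proof of Theorem 6

Put $B=\partial_xg(x,u)$ and $b'=\nabla f^*(x)$. Consider one of the policy's finitely many actions, and let $F=V\setminus\mathcal I$. Since $\mathbf I-B_{FF}$ is invertible, the implicit function theorem gives a locally unique solution with

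$$(\widetilde x-x)_F=\gamma(\mathbf I-B_{FF})^{-1}B_{F\mathcal I}\,\delta_{\mathcal I}+O(\gamma^2).$$

Up to $O(\gamma^2)$, the quantity $\mathbb Ef^*(\widetilde x)-f^*(x)$ is therefore $\gamma$ times the gain in the linear model $(B,b')$. The support of $b'$ lies in $P$, so every route for $b'$ is also a route for $P$. By Lemma 2, that gain equals $b'^\top\Delta$. Finally, $f^*(x+\gamma\Delta)-f^*(x)=\gamma\, b'^\top\Delta+O(\gamma^2)$. ∎
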